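# Leading error terms of continuous-time approximations to stochastic gradient descent for piecewise smooth losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ankirchner and Perko computed the leading weak error of gradient flow and of two SDE approximations to stochastic gradient descent (SGD) with a smooth mean gradient. All three errors are then of first order in the learning rate $h$. We allow the mean gradient to jump across hypersurfaces. We assume that, on a finite horizon, gradient flow meets one hypersurface at a time, in a non-degenerate way, and that the noise normal to it has positive variance. Whenever the flow leaves a hypersurface after sliding along it, its weak error acquires explicit terms of size $h^{2/3}$ and $h\log(1/h)$. The SDE with state-dependent covariance reproduces both terms and keeps order one. In general, gradient flow and the SDE with constant covariance only have order $2/3$. Under an additional non-lattice condition, which finite data sets can satisfy, we compute the linear error term of the state-dependent SDE. We also compute it for the other two approximations when no such departure occurs.

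**Keywords:** stochastic gradient descent, non-smooth loss, weak approximation, Talay–Tubaro expansion, sliding motion, oscillating random walk

## 1 Introduction

Let $(R_r)_{r\in\Gamma}$ be losses on $\mathbb R^d$, let $\gamma(0),\gamma(1),\dots$ be i.i.d. samples or mini-batches, and consider the SGD iteration

$$\chi_{n+1}=\chi_n-h\nabla R_{\gamma(n)}(\chi_n).$$

Three continuous-time models of $\chi$ are in common use. Gradient flow (GF) keeps only the mean gradient. Stochastic gradient flow with non-constant covariance (NCC-SGF) adds Brownian noise of size $\sqrt h$ with the covariance of the sample gradient. Its constant-covariance version (CC-SGF) freezes that covariance at a stationary point.

Ankirchner and Perko (2024) show that each of the three weak errors has the form $Ch+O(h^2)$, and they identify the three constants. In their setting, therefore, the diffusion term changes the constant but not the order.

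Their theorems need a smooth mean gradient. This excludes $\ell^1$ penalties, and it excludes hinge losses, absolute losses and ReLU activations on a finite data set. In these examples the mean gradient jumps across hypersurfaces, which we call *kinks*. Gradient flow may cross a kink, or slide along it for a while and then exit. We determine the leading error terms in this situation, and find that the right diffusion term now improves the order itself.

### Summary of contributions

Throughout, the horizon is finite, gradient flow meets one kink at a time and non-degenerately, and the noise normal to the kink has positive variance.

- We expand the weak errors of GF and CC-SGF as $C_{2/3}h^{2/3}+C_{\log}h\log(1/h)+O(h)$, with explicit coefficients that are sums over the exits. In a lasso problem with two data points, all of these coefficients are non-zero.
- We show that the weak error of NCC-SGF is $O(h)$.
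- Under a non-lattice condition we compute the coefficient of $h$ for NCC-SGF. If there is no exit, we also compute it for GF and CC-SGF. The new terms involve mean overshoots of random walks.

The assumptions of Ankirchner and Perko fall under the case without kinks, where our coefficients reduce to theirs. Our remainder after the linear term is $o(h)$, whereas theirs is $O(h^2)$. We do not treat sliding along an intersection of kinks.

### Related work

The two SDE models go back to Mandt et al. (2017) and Li et al. (2019). Perko (2025) extends the linear error terms to more general smooth one-step methods. Feng et al. (2019), Li and Wang (2022) and Bréhier et al. (2024) prove bounds that are uniform in time, and Cerrai et al. (2026) work in Hilbert spaces. All of these results concern a continuous drift. For non-smooth losses, Bianchi et al. (2022) prove that constant-step SGD converges to a differential inclusion, without a rate.

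The closest work on noisy sliding is by Simpson and Kuske (2014, 2015). They use asymptotic methods to study piecewise smooth ODEs with small additive Brownian noise, including the cube-root scaling at an exit. This scaling also occurs for queues passing through saturation (Newell, 1968). The associated Brownian functional is studied by Daniels and Skyrme (1985), Groeneboom (1989) and Janson et al. (2010). To our knowledge, weak error expansions for SGD with a discontinuous mean gradient have not been obtained before.

We borrow three further ideas. Telescoping along a backward equation is the method of Talay and Tubaro (1990). Overshoot corrections to diffusion approximations are due to Siegmund (1979); see also Asmussen et al. (1995) and Gobet and Menozzi (2010). Oscillating random walks and their limit laws go back to Kemperman (1974) and Borovkov (1980).

## 2 General results for piecewise smooth losses

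Fix $T>0$ and $x\in\mathbb R^d$, and let $h\downarrow0$ with $T/h\in\mathbb N$. We write $\gamma$ for a copy of $\gamma(0)$ and consider

$$\chi_{n+1}=\chi_n+hu_{nh}H_{\gamma(n)}(\chi_n),\qquad \chi_0=x. \tag{1}$$

Let $\bar H$ and $\Sigma$ be the mean and covariance of $H_\gamma$. Given a positive semi-definite matrix field $D$, let $Y$ be any weak solution of

$$dY_t=u_t\bar H(Y_t)\,dt+u_t\sqrt{hD(Y_t)}\,dW_t,\qquad Y_0=x. \tag{2}$$

NCC-SGF is the case $D=\Sigma$, and CC-SGF has constant $D$. A solution exists, for example, if the coefficients are bounded and uniformly elliptic (Krylov, 1980, Section 2.6). We do not need uniqueness.

**Assumption (A1)** *The schedule $u:[0,T]\to[0,1]$ is smooth.*

**Assumption (A2)** *$H$ and $D$ are measurable, and $|H_r(y)|+|D(y)|^{1/2}\le C(1+|y|)$ for all $r$ and $y$.*

A point is *regular* if $\bar H$, $\Sigma$ and $D$ are smooth near it. A *kink* is a hypersurface $\{s=0\}$ in an open set $O$, with $s$ smooth and $\nabla s\ne0$, together with two pairs $(H^\pm,D^\pm)$ defined on $O$ such that:

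- $(H,D)=(H^\pm,D^\pm)$ on $\{\pm s>0\}$, and at each point of $\{s=0\}$ the pair $(H,D)$ equals one of the two;
- each $H_r^\pm$ is continuous and locally bounded uniformly in $r$, and $\bar H^\pm$, $\Sigma^\pm$, $D^\pm$ are smooth.

We treat time as a coordinate. Thus $z=(t,y)$, the symbol $\nabla$ refers to $z$, and $u$ is extended smoothly beyond $[0,T]$. Put $F_r(z)=(1,u_tH_r(y))$ and $F=\mathbb EF_\gamma$. Near a kink put

$$\xi^\pm=F_\gamma^\pm\cdot\nabla s,\qquad m^\pm=\mathbb E\xi^\pm,\qquad \Delta=F^--F^+.$$

Where $m^->m^+$, the sliding field of Filippov (1988) is

$$F^0=\pi^+F^++\pi^-F^-,\qquad \pi^+=\frac{m^-}{m^--m^+},\qquad \pi^-=1-\pi^+.$$

It is tangent to the kink. The next assumption describes the gradient flow $X^0$.

**Assumption (A3)** *There is a continuous path $z_t=(t,X_t^0)$ with $X_0^0=x$ regular, which finitely many junction times in $(0,T)$ divide into arcs. Away from the junctions, each arc is of one of two types.*

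- *Free: $X_t^0$ is regular and $\dot z=F(z)$.*
- *Sliding: $m^->0>m^+$ and $\dot z=F^0(z)$. The closed arc lies in a single kink.*

*Each junction lies on a kink. With the two sides suitably named, it is of one of three types.*

- *Crossing: both adjacent arcs are free, and $m^\pm>0$.*
- *Entry: a free arc is followed by a sliding arc, and $m^->0>m^+$.*
- *Exit: a sliding arc is followed by a free arc in $\{s>0\}$, with $m^->0=m^+$ and $c:=F^+\cdot\nabla m^+>0$.*

**Assumption (A4)** *At the junctions and on the sliding arcs, $\Sigma^\pm[\nabla_ys,\nabla_ys]>0$ and $D^\pm[\nabla_ys,\nabla_ys]>0$.*

The test function $g$ is measurable and of polynomial growth. If the last arc is free, $g$ is smooth near $X_T^0$. If it is sliding, $g$ agrees near $X_T^0$ with smooth functions $g^\pm$ on $\{\pm s\ge0\}$. In particular, $g$ may be the piecewise smooth risk itself.

### The backward function

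Working backwards from $T$, we attach to each arc a smooth function $v$ on a neighbourhood of its closure.

- On a free arc, $F\cdot\nabla v=0$. Near the endpoints, $F$ means the smooth one-sided field.
- On a sliding arc, $F^0\cdot\nabla v=0$ on the kink, and $\Delta\cdot\nabla v=0$ everywhere.
- At time $T$, $v=g$. If the last arc is sliding, this is required on the kink only.
- The functions $v^{\rm bef}$ and $v^{\rm aft}$ before and after a junction agree on $\{s=0\}$ at a crossing or entry, and on $\{s=m^+=0\}$ at an exit.

By (A3), each vector field is transversal to the set that carries its data. So the method of characteristics gives existence and uniqueness, and $v(z_t)=g(X_T^0)$ for all $t$.

Define $\kappa$ at each junction and $\omega$ near each sliding arc by

$$\nabla v^{\rm aft}-\nabla v^{\rm bef}=\kappa\nabla s,\qquad F^+\cdot\nabla v=F^-\cdot\nabla v=\omega s. \tag{3}$$

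The function $\omega$ is smooth because $F^\pm\cdot\nabla v$ vanishes on the kink. That $\kappa$ exists at an exit follows from (14) below. If the last arc is sliding, define $k^\pm$ by $\nabla_yg^\pm-\nabla_yv=k^\pm\nabla_ys$ at $z_T$. Otherwise, terms containing $k^\pm$ are omitted.

### The coefficients

Put $Q=\mathbb E[F_\gamma^{\otimes2}]$ for SGD and $Q=\operatorname{diag}(0,u^2D)$ for the SDE. Let $q^\pm=Q^\pm[\nabla s,\nabla s]$, and let $\sigma^2$ be the value of $q^+$ at an exit. For a two-sided standard Brownian motion $B$, set

$$M_*=\mathbb E\sup_{\tau\in\mathbb R}\,(B_\tau-\tau^2/2)\in(0,\infty).$$

Numerically, $M_*\approx0.996$ (Janson et al., 2010). For either process define

$$C_{2/3}=M_*\sum_{\rm exits}\kappa\,\sigma^{4/3}c^{-1/3},\qquad C_{\log}=\sum_{\rm exits}\frac{\omega\sigma^2}{6c}. \tag{4}$$

The linear term needs one more assumption.

**Assumption (A5)** *We have $|\mathbb Ee^{i\theta\xi^\pm(z_t)}|<1$ for all $\theta\neq0$ at every crossing and exit, at almost every sliding time, and at $t=T$ if the last arc is sliding.*

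For a finite data set this holds at $z_t$ if each of $\xi^\pm$ takes three values whose differences have an irrational ratio.

Let $\rho^\pm$ be the limiting mean overshoot of the random walk with steps $\xi^\pm$ over a distant level, in the direction of its drift. At an exit $\xi^+$ is centred, and we let $\rho^+$ be the average of the upward and downward values $\rho^\uparrow$ and $\rho^\downarrow$. Put

$$\zeta=\rho^--\rho^+\ \text{ for SGD},\qquad \zeta=0\ \text{ for the SDE},\qquad \lambda^\pm=\frac{q^\pm}{2|m^\pm|}\pm\zeta.$$

Since the steps are bounded, $\zeta$ is bounded. Let $\bar Q=Q$ on free arcs and $\bar Q=\pi^+Q^++\pi^-Q^-$ on sliding arcs. If there is no exit, define

$$\begin{aligned}C_1={}&\frac12\int_0^T\bar Q:\nabla^2v\,dt+\int_{\rm sliding}\omega\,(\pi^+\lambda^+-\pi^-\lambda^-)\,dt\\&+\sum_{\rm crossings}\kappa\lambda^++\big(k^+\pi^+\lambda^+-k^-\pi^-\lambda^-\big)(z_T).\end{aligned} \tag{5}$$

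All integrands are evaluated at $z_t$. A superscript $\chi$ or $Y$ indicates the process to which a coefficient belongs.

### Gradient flow

**Theorem 1** *Assume (A1)–(A4) with $D=\Sigma$. Then*

$$\mathbb Eg(\chi_{T/h})-g(X_T^0)=C^\chi_{2/3}\,h^{2/3}+C^\chi_{\log}\,h\log\frac1h+O(h).$$

*If there is no exit and (A5) holds, the left-hand side equals $C_1^\chi h+o(h)$.*

### Stochastic gradient flow with non-constant covariance

Let $\varphi=\frac12\nabla^2v[F,F]$ on free arcs and $\varphi=\frac12\sum_\pm\pi^\pm\nabla^2v[F^\pm,F^\pm]$ on sliding arcs.

**Theorem 2** *Assume (A1)–(A4) with $D=\Sigma$. Then $\mathbb Eg(\chi_{T/h})-\mathbb Eg(Y_T)=O(h)$. If (A5) also holds, then with $\zeta=\rho^--\rho^+$,*

$$\begin{aligned}\lim_{h\downarrow0}\frac{\mathbb Eg(\chi_{T/h})-\mathbb Eg(Y_T)}h={}&\int_0^T\varphi\,dt+\int_{\rm sliding}\omega\zeta\,dt+\sum_{\rm crossings}\kappa\Big(\frac{m^+}2+\zeta\Big)+\sum_{\rm exits}\kappa\zeta\\&+\Big(k^+\pi^+\Big(\frac{|m^+|}2+\zeta\Big)-k^-\pi^-\Big(\frac{m^-}2-\zeta\Big)\Big)(z_T).\end{aligned}$$

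### Stochastic gradient flow with constant or other covariance

**Theorem 3** *Assume (A1)–(A4). Then*

$$\mathbb Eg(\chi_{T/h})-\mathbb Eg(Y_T)=(C^\chi_{2/3}-C^Y_{2/3})\,h^{2/3}+(C^\chi_{\log}-C^Y_{\log})\,h\log\frac1h+O(h).$$

*If there is no exit and (A5) holds, the left-hand side equals $(C_1^\chi-C_1^Y)h+o(h)$.*

Without kinks, $\varphi$ is the function of the same name in Ankirchner and Perko (2024). Moreover, $\frac12Q:\nabla^2v=\varphi+\frac12u^2\operatorname{tr}(\Sigma\nabla_y^2v)$ for SGD. So Theorems 1–3 give their three leading terms.

## 3 A comparison of the three approximations for the lasso

Let $d=2$ and $u=1$, and draw one of the two losses

$$R_1(y)=(y_1-y_2-2)^2+|y_2|,\qquad R_2(y)=(y_2-2)^2+|y_2|$$

with equal probability. We use the convention $\operatorname{sign}0=1$ and take $g=\mathcal R=(R_1+R_2)/2$. The kink is $s=y_2=0$, and

$$\bar H(y)=(2-y_1+y_2,\ y_1-2y_2-\operatorname{sign}y_2),\qquad \Sigma=nn^\top,\quad n=(2-y_1+y_2,\ y_1-4).$$

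The minimiser is $\theta^*=(3,1)$, and CC-SGF uses $D=\Sigma(\theta^*)$. Both SDEs have solutions. Indeed, an SDE with Lipschitz diffusion coefficient and drift $-\partial\mathcal R$, with $\mathcal R$ convex, is solvable as an inclusion (Cépa, 1995). By the occupation formula, the solutions here spend no time on the kink.

Start at $(0,x_2)$ with $x_2>0$ small. On the kink $m^\pm=y_1\mp1$, so the flow enters and then slides with $\dot y_1=2-y_1$. It exits at $(1,0)$, at some time $t_e$, with $c=1$. Afterwards

$$\dot X_t^0=e^{-J(t-t_e)}\binom10,\qquad J=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.$$

All entries of $e^{-Jt}$ are positive for $t>0$, so the flow never returns to the kink.

Let $T>t_e$. Since $\nabla\mathcal R(X_T^0)=-\dot X_T^0$, the spatial gradient of $v^{\rm aft}$ at the exit is the first column of $-e^{-2J(T-t_e)}$. The function $v^{\rm bef}$ does not depend on $y_2$. Hence

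$$\kappa=-\big(e^{-2J(T-t_e)}\big)_{21}<0,\qquad \omega=-\big(e^{-2J(T-t_e)}\big)_{11}<0.$$

We have $\sigma^2=9$ for SGD and NCC-SGF, and $\sigma^2=1$ for CC-SGF. Theorems 1–3 give the following errors in the expected risk.

| Approximation | Weak error |
|---|---|
| GF | $3^{4/3}M_*\kappa\,h^{2/3}+\frac32\omega\,h\log\frac1h+O(h)$ |
| CC-SGF | $(3^{4/3}-1)M_*\kappa\,h^{2/3}+\frac43\omega\,h\log\frac1h+O(h)$ |
| NCC-SGF | $O(h)$ |

Thus the exponent $2/3$ and the logarithm both occur for a strongly convex risk.

## 4 Proof of the error expansions

### 4.1 Preliminaries

We treat both processes at once. Let $Z_t=(t,Y_t)$ for the SDE, and $Z_t=(nh,\chi_n)$ on $[nh,(n+1)h)$ for SGD. Near a kink, write $s_t=s(Z_t)$ and let the *mode* $\iota_t\in\{+,-\}$ indicate which coefficients are in use. Subscripts $\pm$ denote positive and negative parts. Deterministic endpoints of time intervals are rounded to the grid $h\mathbb Z$. A quantity is *negligible* if it is $O(h^p)$ for every $p$.

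We stop the spatial component of $Z$ when it leaves a large ball containing $X^0$, and cut off locally defined functions away from the path. By Lemma 4, stopping has negligible probability. By (A2), all moments of the unstopped process are bounded. So stopping changes $\mathbb Eg$ negligibly.

Let $M$ be the martingale part of $Z$ or of $s(Z)$. Its steps are at most $Ch$ for SGD, and $d\langle M\rangle\le Ch\,dt$ for the SDE. By the exponential martingale inequality, its oscillation over an interval of length $l\ge h$ exceeds $y$ with probability at most $Ce^{-y^2/(Chl)}$. Splitting time into intervals of length $y/\mu$ gives

$$\mathbb P\Big(\sup_{t'}\big(|M_t-M_{t'}|-\mu|t-t'|\big)>y\Big)\le Ce^{-\mu y/(Ch)},\qquad 0<\mu\le1. \tag{6}$$

With the supremum restricted to $t'\ge t$, this also holds for stopping times $t$.

**Lemma 4** *Outside an event of negligible probability, $\sup_{t\le T}|Z_t-z_t|\le h^{2/5}$.*

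**Proof** Let $\tilde Z_t=Z_0+\int_0^tF(Z_{t'})\,dt'$ and $\varepsilon=\sup|Z-\tilde Z|$, up to the stopping time. By the martingale bound, $\mathbb P(\varepsilon>h^{9/20})$ is negligible. It therefore suffices to prove $\sup|\tilde Z-z|\le C\varepsilon$ for small $\varepsilon$.

We propagate this bound through finitely many short intervals. By continuity, it keeps $\tilde Z$ inside the neighbourhoods used. Near regular points it follows from Gronwall's lemma. Near a kink,

$$\dot{\tilde Z}=F^+(\tilde Z)+\theta\Delta(\tilde Z)+O(\varepsilon),$$

where $\theta\in[0,1]$ equals $0$ if $s(\tilde Z)>C\varepsilon$ and $1$ if $s(\tilde Z)<-C\varepsilon$. The path $z$ satisfies the same relation with $\varepsilon=0$ and a weight $\theta^0$.

Suppose $m^->m^+$, which covers entries, sliding arcs and exits. Let $\Pi$ be the projection onto the kink along the integral curves of $\Delta$, and use the coordinates $(\Pi,s)$. The equation for $\Pi$ does not contain $\theta$. If $s(\tilde Z)-s(z)>C\varepsilon$, then $\theta\le\theta^0$. If this difference is below $-C\varepsilon$, then $\theta\ge\theta^0$. In both cases the discontinuous term reduces the difference. So Gronwall's lemma applies to

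$$|\Pi(\tilde Z)-\Pi(z)|+\big(|s(\tilde Z)-s(z)|-C\varepsilon\big)_+.$$

Near a crossing, $s$ increases along both paths at a rate of at least $1/C$. Both follow $F^-$ until one of them reaches $s=-C\varepsilon$, so at that moment they are $O(\varepsilon)$ apart. After a further time $O(\varepsilon)$, both follow $F^+$. ∎

From now on we work on the event of Lemma 4 and omit negligible terms. This is harmless, because all functions and derivatives below are bounded by powers of $1/h$. For $f\in C^3$, Taylor's or Itô's formula gives

$$\mathbb Ef(Z_{t_2})-\mathbb Ef(Z_{t_1})=\mathbb E\int_{t_1}^{t_2}\Big(F^\iota\cdot\nabla f+\frac h2Q^\iota:\nabla^2f+O(h^2|\nabla^3f|^*)\Big)(Z_t)\,dt. \tag{7}$$

The star denotes a supremum over a ball of radius $Ch$. The last term is the third-order Taylor remainder for SGD and is zero for the SDE. If $\nabla f$ is only Lipschitz, (7) holds with the last two terms replaced by $O(h|\nabla^2f|^*)$. Near a kink we also have, pathwise,

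$$s_t-s_{t'}=\int_{t'}^tm^\iota(Z)+M_t-M_{t'}+O(h). \tag{8}$$

When studying an exit, we shift its time to $0$, fix a small $\delta_0>0$, and use the scales

$$a=(h\sigma^2/c^2)^{1/3},\qquad b=ca^2=h^{2/3}\sigma^{4/3}c^{-1/3}.$$

Since $F^0=F^+$ at the exit point $z_e$, for $|t|\le2\delta_0$ we have

$$Z_t=z_e+tF^+(z_e)+O(t^2+h^{2/5}),\qquad m^+(Z_t)=ct+O(t^2+h^{2/5}). \tag{9}$$

Note that $h^{2/5}=o(a)$. We say that a family of variables has *exponential tails* if each exceeds $y$ with probability at most $Ce^{-y/C}$, up to a negligible term.

**Lemma 5**

*(i) On a sliding arc, at a fixed positive distance from the junctions, $|s_t|/h$ has exponential tails.*

*(ii) Near an exit, for $|t|\le\delta_0$, the following have exponential tails:*

$$\frac{(s_t)_-}h,\qquad \frac{(|t|+a)|s_t|}h\quad(t\le0),\qquad \frac{|s_t|}{(t+a)^2}\quad(t\ge0).$$

*Moreover, $\mathbb P(s_t\le2b)\le Ce^{-t/(Ca)}$ for $t\ge0$.*

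*(iii) For integers $p\ge0$ and $j$ with $I_j=[ja,(j+1)a]\subset[-\delta_0,\delta_0]$,*

$$\mathbb E\int_{I_j}1_{\{\iota_t=-\}}\Big(1+\frac{|s_t|}h\Big)^pdt\le C_p\,a^2\begin{cases}1+|j|,&j<0,\\ e^{-j/C},&j\ge0.\end{cases}$$

**Proof** Both modes occur in every fixed subinterval of a sliding arc. Otherwise (8) would move $s$ by a fixed amount, contrary to Lemma 4. Let $t'$ be the last time up to $t$ in mode $-$. Then

$$s_t\le Ch+M_t-M_{t'}+\int_{t'}^tm^+(Z). \tag{10}$$

In (i) we have $m^+\le-1/C$, and (6) applies. Exchanging the sides bounds $(s_t)_-$ in both (i) and (ii).

For $t\le0$, (9) bounds the integral in (10) by $-(|t|+a)(t-t')/C$, with an extra $Ca^2$ if $|t|\le a$. Again (6) applies. For $t\ge0$, the same decomposition on $[0,t]$ bounds $s_t$ by $(s_0)_++C(t+a)^2$ plus the oscillation of $M$ on $[0,t]$. For $t\ge a$, both drifts are at least $t/C$ on $[t/2,t]$, so

$$s_t\ge t^2/C-(s_{t/2})_--|M_t-M_{t/2}|.$$

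Since $h\asymp a^3$, this proves (ii).

For (iii), let $P_j=\sup_{t\in I_j}\mathbb P(s_t\le2b)^{1/2}$. Choose a smooth $\psi$ with $\psi'=1$ on $(-\infty,0]$ and $\psi=0$ on $[1,\infty)$, and apply (7) to $b\psi(s/b)$. In mode $-$ the integrand is at least $1/C$. In mode $+$ it is $O(a(1+|j|))$ and vanishes unless $s_t\le2b$. The boundary terms are $O(bP_j)$. So the expected time in mode $-$ is at most $Ca^2(1+|j|)P_j$, which gives the case $p=0$.

For $p\ge1$, put $y=(s/h+K)_-$ and apply the Lipschitz version of (7) to $hy^{p+1}$. For a large constant $K$, the integrand vanishes in mode $+$ and is at most $C_p-y^p/C_p$ in mode $-$. The boundary terms are $O(hP_j)$. The claim follows from the case $p=0$. ∎

Next we describe the motion at distance $O(h)$ from a kink, with the coefficients frozen at a point $z$ of the path. A *frozen process* $(S,\iota)$ has mode $+$ when $S>0$, mode $-$ when $S<0$, and an arbitrary adapted mode when $S=0$. For SGD, $S_{n+1}-S_n$ has the law of $\xi^{\iota_n}(z)$ given the past. For the SDE, $dS=m^\iota dt+\sqrt{q^\iota}\,dB$.

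**Lemma 6** *Let $t_h$ be stopping times, on the grid for SGD, such that $Z_{t_h}\to z$ in probability and $s_{t_h}/h$ is tight. Then the processes $s_{t_h+h\,\cdot}/h$, together with the times spent in each mode, are tight, and every limit is a frozen process. The same holds for SGD started from points $z_h\to z$ with $s(z_h)=O(h)$.*

**Proof** For SGD the rescaled increment is $\xi^\iota(Z)+O(h)$. It is bounded, and the laws of $\xi^\pm$ depend continuously on the state. The constraint between sign and mode is closed. This gives tightness and identifies the limits.

For the SDE, the rescaled drift is bounded, and by (A4) the diffusion coefficient is bounded above and below. Hence the family is tight. By the occupation formula, the expected time spent in $[-\varepsilon,\varepsilon]$ over a bounded horizon is $O(\varepsilon)$, uniformly in $h$. The discontinuity at $0$ therefore does not affect passage to the limit in the martingale problem. ∎

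### 4.2 Arcs, entries and crossings

Surround each junction by a window of half-width $\delta<\delta_0/2$. For an interval $I=[t_1,t_2]$ put

$$\mathcal E(I)=\mathbb Ev(Z_{t_2})-\mathbb Ev(Z_{t_1}),$$

where at each endpoint $v$ belongs to the arc containing that time. Summing over the windows and the intervals between them gives

$$\mathbb Eg(Z_T)-g(X_T^0)=\sum_I\mathcal E(I)+\mathbb E(g-v)(Z_T). \tag{11}$$

Below, the constants in $O(\delta h)$ and $O(h/K)$ do not depend on $\delta$ or $K$. The symbol $o(h)$ refers to fixed $\delta$ and $K$.

**Lemma 7** *Every term in (11) other than those of the exit windows is $O(h)$. For the SDE, and for SGD under (A5), the following hold.*

*(i) An interval between windows contributes $h$ times its share of the two integrals in (5), up to $o(h)$.*

*(ii) The terminal term is $h(k^+\pi^+\lambda^+-k^-\pi^-\lambda^-)+o(h)$.*

*(iii) An entry contributes $O(\delta h)+o(h)$.*

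*(iv) A crossing contributes $h\kappa\lambda^++O(\delta h)+o(h)$.*

**Proof** *(i), (ii).* On a free arc the claims follow from (7) and Lemma 4. On a sliding arc, the integrand of (7) for $v$ is

$$\omega s_t+\frac h2Q^\iota:\nabla^2v+O(h^2).$$

At a sliding endpoint,

$$(g-v)(Z_T)=k^+(s_T)_+-k^-(s_T)_-+O(h^{2/5}|s_T|).$$

By Lemma 5(i), both expectations are $O(h)$.

Now fix a sliding time $t$, at which the non-lattice condition holds in the case of SGD. Apply Lemma 6 at time $t-nh$, and then let $n\to\infty$ using Lemma 9(a) in the appendix. Lemma 5(i) provides tightness uniformly in $n$, and uniform integrability. We obtain

$$\mathbb P(\iota_t=\pm)\to\pi^\pm,\qquad \mathbb E(s_t)_\pm/h\to\pi^\pm\lambda^\pm.$$

This gives (ii), and dominated convergence gives (i).

*(iii).* On each side of the kink, solve $F^\pm\cdot\nabla\tilde v=0$ with $\tilde v=v^{\rm aft}$ on the kink. On the side of arrival, $\tilde v=v^{\rm bef}$. On the kink we have $F^\pm\cdot\nabla v^{\rm aft}=0$ and $m^\pm\neq0$, so both one-sided gradients of $\tilde v$ equal $\nabla v^{\rm aft}$.

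Thus $\nabla\tilde v$ is Lipschitz, and by (7) the expectation of $\tilde v$ changes by $O(\delta h)$ over the window. At its end, replacing $\tilde v$ by $v^{\rm aft}$ costs $O(\mathbb Es_t^2)=o(h)$.

*(iv).* Write $v^{\rm aft}-v^{\rm bef}=ks$, where $k$ is smooth and $k=\kappa+O(\delta)$ on the window. Let $\tilde v=v^{\rm bef}+ks_+$, and put

$$L_t=(s_t)_+-\int^t1_{\{\iota=+\}}\,ds,$$

starting from the beginning of the window. For the SDE, $L$ is half the local time at $0$. For SGD, the integral is a sum, and $L$ adds up the distances by which steps overshoot the kink. In both cases $L$ is non-decreasing and grows only when $|s|\le Ch$. Its increments over a time $h$ are $O(h)$ in $L^2$.

Apply Tanaka's formula, or expand each SGD step using the branch of $\tilde v$ for the current mode. This gives

$$\mathcal E(I)=\mathbb E\int k\,dL+O(\delta h).$$

Let $t_h$ be the first time with $s\ge-Kh$, where $K$ is large. Then $L_{t_h}=0$, and $Z_{t_h}$ tends to the crossing point. Both drifts are at least $1/C$. So by (6), the probability that $s\le Ch$ at some time of the window after $t_h+nh$ is at most $C_Ke^{-n/C}$. Hence $\mathbb EL=O(h)$, and the growth of $L$ after $t_h+nh$ has expectation at most $C_Khe^{-n/C}$.

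Let $N_n^\pm$ be the times that a frozen process spends in the two modes up to time $n$. By (8) and Lemma 6, along subsequences,

$$\mathbb EL_{t_h+nh}/h\to\mathbb E[(S_n)_+-m^+N_n^+].$$

We have $\mathbb ES_n=\mathbb E[S_0+m^+N_n^++m^-N_n^-]$ and $\mathbb E(S_n)_-\to0$. So the right-hand side tends to $\mathbb E[S_0+m^-N_\infty^-]$ as $n\to\infty$. Since $S_0\in[-K,-K+C]$, Lemma 9(b) shows that this tends to $\lambda^+$ as $K\to\infty$. ∎

### 4.3 Exits

**Lemma 8** *For either process, an exit window contributes*

$$\mathcal E(I)=\kappa M_*b+\frac{\omega\sigma^2}{6c}\,h\log\frac1h+O(h). \tag{12}$$

*If (A5) holds and $D=\Sigma$, then*

$$\mathcal E^\chi(I)-\mathcal E^Y(I)=h\kappa(\rho^--\rho^+)+O(\delta h)+o(h). \tag{13}$$

**Proof** *Step 1: a corrector.* Put $k=\Delta\cdot\nabla v^{\rm aft}/(m^--m^+)$. The difference $v^{\rm aft}-v^{\rm bef}$ vanishes on $\{s=m^+=0\}$. On the kink its derivative along $F^0$ is $-km^+$, and everywhere its derivative along $\Delta$ is $k\,\Delta\cdot\nabla s$. Integrating along these two fields gives, with $\kappa=k(z_e)$,

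$$v^{\rm aft}-v^{\rm bef}=\kappa\Big(s-\frac{(m^+)^2}{2c}\Big)+O\big((|s|+(m^+)^2)\,|z-z_e|\big). \tag{14}$$

Introduce the variables $\tau=m^+/(ca)$ and $w=s/b$. The main term of (14) is $\kappa b(w-\tau^2/2)$. At time $0$ the error term has expectation $O(h^{2/3+2/5})=o(h)$.

Let $\Lambda$ and $\Psi$ be the functions of Lemma 10. For $w\ge0$ they are annihilated by $\mathcal A=\partial_\tau+\tau\partial_w+\frac12\partial_w^2$, and

$$\Psi=\Lambda+w-\tau^2/2-M_*,\qquad \Psi_w(\tau,0)=0.$$

Set $\Phi=\Psi$ for $t<0$ and $\Phi=\Lambda$ for $t\ge0$. Apply (7) to $v^{\rm bef}+\kappa b\Psi$ on $[-\delta,0]$ and to $v^{\rm aft}+\kappa b\Lambda$ on $[0,\delta]$. By Lemmas 5 and 10, the correctors are negligible at $\pm\delta$. By (14), at time $0$ the expectations of the two functions differ by $\kappa bM_*+o(h)$. Therefore

$$\mathcal E(I)=\kappa bM_*+\mathbb E\int_{-\delta}^0\omega s_t\,dt+\mathbb E\int_{-\delta}^\delta e_t\,dt+O(\delta h)+o(h). \tag{15}$$

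Here $e_t$ is the integrand of (7) for $\kappa b\Phi$, plus $1_{\{t\ge0,\,\iota_t=-\}}F^-\cdot\nabla v^{\rm aft}$.

*Step 2: the size of $e_t$.* Let $G_t$ be the supremum of the derivatives of $\Phi$ of orders one to three within distance $Ca$ of $(\tau_t,w_t)$. By (9) and Lemmas 5(ii) and 10,

$$\mathbb EG_t\le C_p(1+|t|/a)^{-p}\quad\text{for every }p.$$

In mode $+$, the identity $h\sigma^2/b=ca$ shows that the largest terms add up to $\kappa ca\,\mathcal A\Phi=0$. What remains is

$$e_t=\kappa\Big(a\Phi_\tau\,(F^+\cdot\nabla m^+-c)+\frac h{2b}\Phi_{ww}\,(q^+-\sigma^2)+\frac h{ca}\Phi_{\tau w}\,Q^+[\nabla m^+,\nabla s]\Big)+O(a^2G_t). \tag{16}$$

By (9), this is $O(a^2(1+|t|/a)G_t)$. In mode $-$,

$$e_t=\kappa\Big(m^-\Psi_w+\frac h{2b}q^-\Psi_{ww}+a\Phi_\tau\,F^-\cdot\nabla m^+\Big)+1_{\{t\ge0\}}\big(F^-\cdot\nabla v^{\rm aft}-\kappa m^-\big)+O(a^2G_t). \tag{17}$$

In this mode we may assume $-1\le w_t\le0$, by Lemma 5(ii). We have $\Psi_w(\tau,0)=0$ and $|w_t|\le Ca|s_t|/h$, and the last bracket in (17) vanishes at $z_e$. So $|e_t|$ is at most $Ca(1+|s_t|/h)$ times a deterministic factor. This factor decays faster than any power of $|t|/a$ for $t<0$, and grows at most polynomially for $t>0$.

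Integrating (16), and summing (17) by means of Lemma 5(iii), we obtain

$$\mathbb E\int_{-\delta}^\delta|e_t|\,dt=O(h),\qquad \mathbb E\int_{Ka\le|t|\le\delta}|e_t|\,dt=O(h/K)\quad(K\ge1). \tag{18}$$

*Step 3: the logarithm.* Apply (7) to $s^2/(2c|t|)$ on $[-\delta,-Ka]$. On this interval $\|s_t\|_p\le C_ph/|t|$. By (9), the integrand equals

$$-s_t+\frac{h\sigma^2}{2c|t|}+O\Big(1_{\{\iota_t=-\}}\frac{h+|s_t|}{|t|}\Big),$$

up to a term whose expected modulus is at most $C(h+h^{7/5}t^{-2}+h^2t^{-4})$. By Lemma 5(iii), the term from mode $-$ integrates to $O(\delta h)$. The boundary terms are $O(h/K)+o(h)$. Replacing $\omega(Z_t)$ by $\omega(z_e)$ costs $O(\delta h)+o(h)$. Hence

$$\mathbb E\int_{-\delta}^{-Ka}\omega s_t\,dt=\frac{h\,\omega(z_e)\sigma^2}{2c}\log\frac\delta{Ka}+O(\delta h)+O(h/K)+o(h). \tag{19}$$

The integral over $[-a,0]$ is $O(ab)=O(h)$. Since $\log(1/a)=\frac13\log(1/h)+O(1)$, equations (15), (18) and (19) with $K=1$ prove (12).

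*Step 4: a common limit.* From now on assume (A5) and $D=\Sigma$. The two processes then have the same $\sigma$, $a$ and $b$. Define

$$V_\tau=B_\tau+\tau^2/2,\qquad \ell_\tau=-\inf_{\tau'\le\tau}V_{\tau'},\qquad \hat w_\tau=V_\tau+\ell_\tau,\qquad \eta(d\tau)=\mathbb E\,d\ell_\tau. \tag{20}$$

We claim that, for both processes, $w_{a\tau}\to\hat w_\tau$ in law.

Put $V^h=M+\int m^+(Z)$. Since $m^->m^+$, (8) gives $s_t\ge V_t^h-V_{t'}^h-(s_{t'})_--Ch$ for all $t'\le t$. Inequality (10) is a matching upper bound. Also $\sup_{t'}(s_{t'})_-=o(b)$ in probability, by Lemma 5(ii) on the grid and the oscillation bound between grid points. Thus

$$s_t=\sup_{-\delta\le t'\le t}(V_t^h-V_{t'}^h)+o(b)\quad\text{in probability, for }t=O(a).$$

By Lemma 5(iii), mode $-$ occupies a vanishing fraction of $[-Ka,Ka]$. Since $h\sigma^2a=b^2$, the martingale functional central limit theorem and (9) give $(V^h_{a\,\cdot}-V_0^h)/b\to V$ in law on compact intervals. By (6) and (9), the times $t'<-Ka$ affect the supremum with a probability that tends to $0$ as $K\to\infty$, uniformly for small $h$. This proves the claim. By Lemma 5(ii), all moments converge as well.

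For $\vartheta\in C_c^\infty(\mathbb R)$, apply (7) to $\vartheta(t/a)s$ and divide by $b$. This gives

$$\frac{m^-(z_e)}b\,\mathbb E\int\vartheta(t/a)1_{\{\iota_t=-\}}\,dt\ \longrightarrow\ -\int(\vartheta'\,\mathbb E\hat w_\tau+\tau\vartheta)\,d\tau=\int\vartheta\,d\eta. \tag{21}$$

The measure $\eta$ has no atoms.

*Step 5: the mean depth in mode $-$.* With $m^-$ and $q^-$ evaluated at $z_e$, we show that

$$\frac1{hb}\,\mathbb E\int\vartheta(t/a)1_{\{\iota_t=-\}}\Big(m^-s_t+\frac h2q^-\Big)dt\ \longrightarrow\ \begin{cases}0&\text{for the SDE},\\(\rho^--\rho^\downarrow)\int\vartheta\,d\eta&\text{for SGD}.\end{cases} \tag{22}$$

For the SDE, apply Itô's formula to $\vartheta(t/a)(s_-)^2/2$. The term containing $\vartheta'$ is $O(h^2)=o(hb)$. By Lemma 5(iii), freezing the coefficients also costs $o(hb)$.

For SGD, let $t_1<t_2<\cdots$ be the grid times of the window in mode $-$. Let $f$ be bounded, continuous and centred under the limit law of Lemma 9(c). Put $f_i=f(s_{t_i}/h)$ and $\vartheta_i=\vartheta(t_i/a)$, and set both to $0$ if $t_i$ does not exist. Since $\vartheta$ has bounded variation,

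$$\sum_i\vartheta_if_i=\sum_i\vartheta_if_{i+n}+O(n).$$

Fix $K$. On the event $\{\vartheta_i\neq0,\ |s_{t_i}|\le Kh\}$, the conditional expectation of $f_{i+n}$ given the past at $t_i$ is uniformly small, provided first $n$ is large and then $h$ is small. This follows from the Markov property and Lemmas 6 and 9(c).

By Lemma 5(iii), $(h/b)\,\mathbb E\sum_i|\vartheta_i|(1+|s_{t_i}|/h)^2$ is bounded. Also $h/b\to0$. Letting $h\to0$, $n\to\infty$ and $K\to\infty$ in this order, we get $(h/b)\,\mathbb E\sum_i\vartheta_if_i\to0$. The same second moment bound extends this to $f$ of linear growth. The mean given in Lemma 9(c), together with (21), now yields (22).

*Step 6: subtraction.* We subtract (15) for the SDE from (15) for SGD. By (19), and by Step 4 on $[-Ka,0]$, the integrals of $\omega s_t$ differ by $O(\delta h)+O(h/K)+o(h)$. By (18), we may cut off $e_t$ smoothly at $|t|\asymp Ka$. In that range $Z_t=z_e+tF^+(z_e)+o(a)$ and $\tau_t=t/a+o(1)$.

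The matrices $Q^+$ of the two processes differ by $(F^+)^{\otimes2}$, and $m^+(z_e)=0$. So the two functions $q^+$ have the same value and gradient at $z_e$, and $Q^+[\nabla m^+,\nabla s]$ has the same value there. By Step 4, the explicit terms of (16) therefore cancel up to $o(h)$ after integration.

The remainder in (16) is $o(a^2)$ for the SDE, locally uniformly in $(\tau,w)$. For SGD it is

$$\kappa\,\frac ha\Big(\frac{\mu_3}{6\sigma^2}\Psi_{www}+o(1)\Big),\qquad \mu_3=\mathbb E\,\xi^+(z_e)^3.$$

In (17), the first two terms equal $\kappa\Psi_{ww}(t/a,0)(m^-s_t+hq^-/2)/b$, up to $o(a)(1+|s_t|/h)^2$. So (22) applies to them. The other terms equal $a$ times a piecewise continuous function of $t/a$, up to the same error. That function is the same for both processes, so these terms cancel by (21).

Letting $K\to\infty$, we find that the coefficient of $h$ in (13) is

$$\kappa\Big(\frac{\mu_3}{6\sigma^2}\int\mathbb E\Psi_{www}(\tau,\hat w_\tau)\,d\tau+(\rho^--\rho^\downarrow)\int\Psi_{ww}(\tau,0)\,\eta(d\tau)\Big).$$

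By Lemma 11, the two integrals are $-1$ and $1$. By (24), $\rho^\downarrow+\mu_3/(6\sigma^2)=\rho^+$. This proves (13). ∎

### 4.4 Proof of Theorems 1, 2 and 3

Fix $\delta$ and insert Lemma 7 and (12) into (11). For either process,

$$\mathbb Eg(Z_T)-g(X_T^0)=C_{2/3}h^{2/3}+C_{\log}h\log\frac1h+O(h).$$

This gives the first statements of Theorems 1 and 3. If $D=\Sigma$, the coefficients (4) of the two processes coincide, because $m^+=0$ at an exit. This gives the first statement of Theorem 2.

Suppose there is no exit and (A5) holds. Divide (11) by $h$, apply Lemma 7(i)–(iv), and let $h\to0$ and then $\delta\to0$. The limit is $C_1$, which completes the proofs of Theorems 1 and 3.

For the limit in Theorem 2, we subtract the two versions of (11) before letting $\delta\to0$. The matrices $Q^\pm$ differ by $(F^\pm)^{\otimes2}$, which produces $\varphi$. The numbers $\lambda^\pm$ differ by $|m^\pm|/2\pm\zeta$. Since $\pi^+|m^+|=\pi^-m^-$, the sliding integrands differ by $\omega\zeta$, which stays bounded up to the exits. The exits contribute (13). Letting $h\to0$ and then $\delta\to0$ gives the stated formula. ∎

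## 5 Appendix

### 5.1 Oscillating random walks

We use the following classical facts (Woodroofe, 1982, Chapter 2; Siegmund, 1985, Chapters VIII and X). Let $A_n$ be a random walk with bounded non-lattice steps $\xi$ of mean $m\ge0$. As the level tends to infinity, the overshoot converges in law to a bounded variable $R$ with a density. In particular, the weak and strict passage times agree with probability tending to one. If $m>0$, then

$$R\text{ has density }\frac1m\,\mathbb P\Big(\inf_{n\ge1}A_n>y\Big)\text{ for }y>0,\qquad \mathbb ER+\mathbb E\Big[-\inf_{n\ge0}A_n\Big]=\frac{\mathbb E\xi^2}{2m}. \tag{23}$$

If $m=0$, then

$$\rho^\uparrow-\rho^\downarrow=\frac{\mathbb E\xi^3}{3\,\mathbb E\xi^2}. \tag{24}$$

The two moment identities follow by comparing Taylor coefficients in the Wiener–Hopf factorisation.

**Lemma 9** *Consider a frozen diffusion with $q^\pm>0$, or a frozen walk with $|\mathbb Ee^{i\theta\xi^\pm}|<1$ for $\theta\ne0$. The following limits are uniform over the choice of modes at $0$. In (a) and (c) they are also uniform for bounded $S_0$.*

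*(a) If $m^->0>m^+$, then $(S_n,\iota_n)$ converges in law. In the limit, mode $\pm$ has probability $\pi^\pm$, and the mean of $|S|$ given that mode is $\lambda^\pm$.*

*(b) If $m^\pm>0$, then $S_0+m^-\mathbb EN_\infty^-\to\lambda^+$ as $S_0\to-\infty$.*

*(c) If $m^->0=m^+$, the walk is in mode $-$ infinitely often. Its position at the $i$-th such time converges in law to a variable with mean $-q^-/(2m^-)+\rho^--\rho^\downarrow$.*

**Proof** Consider first the diffusion. In (a) it is a positive recurrent one-dimensional diffusion, so it converges to its normalised speed measure. On the two half-lines, that measure has density proportional to $e^{-2|m^\pm y|/q^\pm}/q^\pm$. This gives (a).

In (b), $f(y)=m^-\mathbb E_yN_\infty^-$ is given by

$$f(y)=y_-+\frac{q^+}{2m^+}e^{-2m^+y_+/q^+}.$$

Indeed, this function is $C^1$, solves $\frac12q^\iota f''+m^\iota f'=-m^-1_{\{y<0\}}$, and vanishes at $+\infty$, so Itô's formula identifies it. This gives (b).

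For the walk, we may realise the steps of the two modes as the successive increments of two independent random walks $A^-$ and $A^+$. Put $\alpha_i=S_0+A_i^-$ and $\beta_j=-A_j^+$. Bars denote running maxima, with $\bar\alpha_{-1}=-\infty$. After $i$ steps in mode $-$ and $j$ steps in mode $+$, the position is $\alpha_i-\beta_j$.

At each step the smaller of $\alpha_i$ and $\beta_j$ moves, so their maximum never decreases. Hence, if the step from $\beta_j$ is taken when the other index is $i=i(j)$, then

$$\bar\alpha_{i-1}\le\bar\beta_j\le\alpha_i. \tag{25}$$

So $i(j)$ lies between the weak and strict passage times of $\alpha$ over $\bar\beta_j$. In particular, strict inequalities in (25) force $i=i(j)$. The same holds with $\alpha$ and $\beta$ exchanged.

*(b).* The number $N_\infty^-$ lies between the two passage times of $\alpha$ over the independent level $\bar\beta_\infty$. By Wald's identity, $S_0+m^-\mathbb EN_\infty^-\to\mathbb E\bar\beta_\infty+\rho^-$. By (23) this equals $\lambda^+$.

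*(c).* The centred walk $\beta$ passes every level, so mode $-$ occurs infinitely often. Outside an event of vanishing probability, the value of $-S$ at the step from $\alpha_i$ is $\bar\alpha_i-\alpha_i$ plus the overshoot of $\beta$ over $\bar\alpha_i$. By time reversal, the first summand converges in law to $-\inf_{n\ge0}A_n^-$. Since $\bar\alpha_i\to\infty$ and $\beta$ is independent of $\alpha$, the second converges jointly with it to an independent limiting overshoot. Its mean is $\rho^\downarrow$. Now use (23).

*(a).* Let $\nu_n=\sum_{i+j=n}\operatorname{Law}(A_i^-+A_j^+)$. We first show that

$$\sup_{n,y}\nu_n([y,y+1])<\infty,\qquad \nu_n\to\frac{dy}{m^--m^+}\ \text{ vaguely}. \tag{26}$$

Let $\phi_\pm$ be the characteristic functions of $\xi^\pm$. The Fourier transform of $\nu_n$ is

$$\sum_{i+j=n}\phi_-^i\phi_+^j=\frac{\phi_-^{n+1}-\phi_+^{n+1}}{\phi_--\phi_+}.$$

Take $f(y)=\int e^{i\theta y}\hat f(\theta)\,d\theta$ with $\hat f\in C_c^\infty$. Split $\hat f$ smoothly into a part $\hat f_1$ supported near $0$ and a part supported away from $0$. The second part contributes an exponentially small amount to $\int f(y+\cdot)\,d\nu_n$, uniformly in $y$. The first contributes

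$$\mathbb E\big[\Theta(y+A_{n+1}^-)-\Theta(y+A_{n+1}^+)\big],\qquad \Theta'(y)=\int e^{i\theta y}\,\frac{i\theta\hat f_1(\theta)}{\phi_-(\theta)-\phi_+(\theta)}\,d\theta.$$

Here $\Theta'$ is a Schwartz function with integral $\int f/(m^--m^+)$. So this contribution is uniformly bounded, and by the law of large numbers it tends to that integral.

Choosing $f\ge1_{[0,1]}$ gives the bound in (26). The functions $f$ approximate every compactly supported continuous function in the norm $\sup_y(1+y^2)|\cdot|$. This gives the vague convergence.

Put $U_j=\bar\beta_j-\beta_j$ and $U_i'=\alpha_i-\bar\alpha_{i-1}$. Let $f\ge0$ be continuous with compact support. By (25), $\mathbb E[f(S_n);\iota_n=+]$ lies between

$$\sum_{i+j=n}\mathbb E\big[f(\alpha_i-\beta_j);\ U_j<\alpha_i-\beta_j<U_j+U_i'\big]$$

and the same sum with weak inequalities.

The variables $U_j$ and $U_i'$ are a maximum and a minimum of backward partial sums. Restrict them to sums of at most $K$ steps. This changes them only if, for some $l>K$, the last $l$ increments of $A^+$ have a positive sum, or the last $l$ increments of $A^-$ have a sum of at most $C$. Either event has probability at most $Ce^{-l/C}$. Conditioning on those increments and using the bound in (26), we see that the total error is at most $Ce^{-K/C}$. The terms with $i\le K$ or $j\le K$ vanish as $n\to\infty$.

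Now condition on the last $K$ increments of each walk, apply the convergence in (26), and let $K\to\infty$. Both sums tend to

$$\frac1{m^--m^+}\,\mathbb E\int_U^{U+(U')_+}f(y)\,dy,$$

where $U=\sup_{n\ge0}A_n^+$ and $U'=\inf_{n\ge1}A_n^-$ are independent. By (23) this equals $\pi^+\mathbb Ef(U+R^-)$, where $R^-$ is an independent limiting overshoot of $A^-$. Again by (23), $\mathbb E(U+R^-)=\lambda^+$. Mode $-$ is symmetric, and the two masses add up to one. ∎

### 5.2 Brownian motion with parabolic drift

For $w\ge0$ define

$$p(\tau,w)=\mathbb P\big(w+B_t+\tau t+t^2/2>0\ \text{for all }t\ge0\big),$$

$$\Lambda(\tau,w)=\int_w^\infty(1-p(\tau,w'))\,dw',\qquad \Psi=\Lambda+w-\frac{\tau^2}2-M_*.$$

Extend $\Lambda$ and $\Psi$ to $w<0$ by their third-order Taylor polynomials in $w$.

**Lemma 10** *For $w\ge0$ the functions $\Lambda$ and $\Psi$ are smooth, $\mathcal A\Lambda=\mathcal A\Psi=0$, and $\Psi_w(\tau,0)=0$. The extensions are $C^3$, and their derivatives of orders zero to three grow at most polynomially. These derivatives decay faster than any power of $|\tau|$ in the following regions:*

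- *for $\Psi$, as $\tau\to-\infty$ with $|w|\le\tau^2/8$;*
- *for $\Lambda$, as $\tau\to+\infty$ with $w\ge1$.*

**Proof** The survival probability $p$ is a bounded solution of $\mathcal Ap=0$ on $\{w>0\}$, and it vanishes continuously at $w=0$. After parabolic rescaling, the drift is bounded on cylinders of radius $1/(2+2|\tau|)$. We apply the interior and boundary Schauder estimates (Lieberman, 1996, Chapter IV) on these cylinders. They show that $p$ is smooth up to the boundary, and that each derivative is at most a power of $2+|\tau|$ times a constant multiple of the supremum of $p$ on the cylinder. Away from the boundary the same holds for $1-p$.

We have three elementary bounds:

$$1-p\le e^{-2w+(1+|\tau|)^2},\qquad 1-p\le e^{-2\tau w}\ \ (\tau>0),\qquad p\le e^{-|\tau|^3/32}\ \ (\tau<0,\ w\le\tau^2/4).$$

The first two follow by bounding the parabola below by a line. The third follows by looking at the single time $t=|\tau|$.

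They justify differentiation under the integral, which gives $\Psi_w=p$ and $\Psi_\tau=-\tau p-\frac12p_w$. They also give all the assertions except the decay of $\Psi$ itself. For that, completing the square shows

$$\Psi(\tau,0)=\mathbb E\sup_{\tau'\ge\tau}(B_{\tau'}-\tau'^2/2)-M_*,$$

which tends to $0$ as $\tau\to-\infty$. Integrating the bounds on $\Psi_\tau$ and $\Psi_w$ gives the rate. ∎

**Lemma 11** *In the notation of (20),*

$$\int\Psi_{ww}(\tau,0)\,\eta(d\tau)=1,\qquad \int\mathbb E\Psi_{www}(\tau,\hat w_\tau)\,d\tau=-1.$$

**Proof** For smooth $f$ with polynomially bounded derivatives, Itô's formula for the reflected process gives

$$d\,\mathbb Ef(\tau,\hat w_\tau)=\mathbb E\mathcal Af(\tau,\hat w_\tau)\,d\tau+f_w(\tau,0)\,\eta(d\tau).$$

Let $\tau^*$ be the almost surely unique minimiser of $V$. Its law is symmetric and has moments of all orders. By the Markov property, $\mathbb Ep(\tau,\hat w_\tau)=\mathbb P(\tau^*<\tau)$. Taking $f=p$ shows that $p_w(\tau,0)\,\eta(d\tau)$ is the law of $\tau^*$. Since $p=\Psi_w$, this is the first identity.

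Next take $f=(w-\tau^2/2)p_w$, for which $\mathcal Af=p_{ww}$. At $w=0$ the equation $\mathcal Ap=0$ reads $p_{ww}=-2\tau p_w$. Hence $f_w(\tau,0)=(1+\tau^3)p_w(\tau,0)$.

For $\tau\le0$, the variable $\hat w_\tau$ is stochastically dominated by $\sup_{t\ge0}(B_t-t^2/2)$. For $\tau\ge0$, we have $V_\tau\le\hat w_\tau\le V_\tau-\inf V$. So Lemma 10 gives $\mathbb Ef(\tau,\hat w_\tau)\to0$ as $|\tau|\to\infty$. Consequently

$$\int\mathbb Ep_{ww}(\tau,\hat w_\tau)\,d\tau=-\mathbb E[1+(\tau^*)^3]=-1.\qquad\blacksquare$$
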